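\documentclass[prb,aps,amsmath,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,braket,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\eref}[1]{Eq.~(\ref{#1})}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Type-1 and ansatz integrable matrices from a single resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yuzbashyan, Shastry and Scaramazza showed that type-1 integrable matrices
are precisely those generated by two commuting Hermitian matrices $E$, $V$
and a vector, where no eigenvector of $E$ may be orthogonal to the vector.
We give a short, self-contained proof for real, complex and quaternion
entries. Apart from the identity, a type-1 family is spanned by rescaled
resolvents of one matrix, so its members commute automatically. The same
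mechanism gives the basis-independent form of the ansatz type-$M$ families
and proves that they have exactly $N-M$ nontrivial integrals, under the
reality and nondegeneracy conditions of the ansatz. The joint probability
densities of the ensembles defined by those authors then follow directly.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Random matrix theory models a generic quantum Hamiltonian by an ensemble
with no preferred basis~\cite{mehta}. Yuzbashyan, Shastry and
Scaramazza~\cite{YSS} built analogous ensembles for integrable
Hamiltonians, and later found numerically that their level statistics are
typically Poissonian~\cite{SSY}. These ensembles rest on a
basis-independent parametrization of commuting matrices. Our aim is to
derive that parametrization from one elementary identity.

The objects of the theory are $N\times N$ Hermitian matrices $H(u)=T+uV$,
with $u$ real and $N\ge2$. We call them \textit{pencils}. Their entries are
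real, complex or quaternion, with one choice fixed throughout, and scalars
act on vectors from the right. Pencils commute if they do so at every $u$,
and the pencils $(c+c'u)\id$ are \textit{trivial}. A \textit{type-$M$
family} is a maximal real vector space of commuting pencils that has
$n=N-M$ independent members besides the trivial ones, hence dimension
$n+2$, and has no $u$-independent symmetry. The last condition means that
no constant Hermitian $\Omega\ne c\id$ commutes with all members.

Commuting $3\times3$ pencils were studied in Ref.~\onlinecite{YAS}, and
Shastry~\cite{shastry} found examples for every $N$. Owusu, Wagh and
Yuzbashyan~\cite{OWY} obtained all real and complex type-1 families by
solving the commutation relations entry by entry. Other routes to type-1
use Pl\"ucker relations~\cite{plucker} or generalized Weyl
relations~\cite{weyl}. Owusu and Yuzbashyan~\cite{OY} discovered an ansatz
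that gives families of every type; see Ref.~\onlinecite{YS} for a review.

In a basis where $V=\mathrm{diag}(d_1,\dots,d_N)$, the type-1 solution is
\begin{equation}
\begin{split}
T_{ik}&=\gamma_i\gamma_k^*\,\frac{d_i-d_k}{\eps_i-\eps_k},\qquad i\ne k,\\
T_{ii}&=-\sum_{k\ne i}|\gamma_k|^2\,\frac{d_i-d_k}{\eps_i-\eps_k}.
\end{split}
\label{type1}
\end{equation}
The main result of Ref.~\onlinecite{YSS} interprets the $\eps_k$ as the
eigenvalues of a matrix $E$ and the $\gamma_k$ as the components of a
vector. A type-1 family then consists of all pencils that commute with the
\textit{reduced Hamiltonian}
\begin{equation}
\Lambda(u)=\proj{\gamma}+uE,
\label{reduced}
\end{equation}
where the $\eps_k$ are distinct and the $\gamma_k$ are nonzero. The proof
in Ref.~\onlinecite{YSS} solves for an auxiliary antihermitian matrix $S$
and excludes degenerate $E$ by a case analysis of block structures. The
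extension to higher types uses two further such matrices and a shift of the
parameter. For the facts that the resulting pencils commute and have the
stated type, it relies on Appendix~A of Ref.~\onlinecite{OY}.

We need none of these tools. In each case we exhibit a single matrix whose
resolvents, after multiplication by scalars, are linear in $u$ and span the
family modulo trivial pencils. Resolvents of one matrix commute, so there
are no nonlinear commutation relations to check. Section~\ref{one} proves
the type-1 classification and Sect.~\ref{pdf} derives the probability
density. Section~\ref{higher} does the same for the ansatz, under the
conditions listed there.

We keep one step of Ref.~\onlinecite{YSS}, the dimension count that
produces $\Lambda(u)$, and reprove it below. Our resolvent identities are
instances of the Sherman--Morrison--Woodbury formula~\cite{SM,woodbury},
and we verify them directly. For type-1 the identity is implicit in the
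exact spectrum of Ref.~\onlinecite{OWY}. The matrix we use for higher types
is a rational Lax matrix of the kind familiar from isospectral low-rank
perturbations in classical mechanics~\cite{moser,AHP,AHH}. To our
knowledge, it has not been connected with the ansatz before.

\section{Resolvent construction of type-1 families}
\label{one}

Call $\ket\gamma$ \textit{cyclic} for a Hermitian matrix $E$ if no
eigenvector of $E$ is orthogonal to $\ket\gamma$. Equivalently, the
eigenvalues $\eps_k$ are distinct and all components $\gamma_k$ in the
eigenbasis of $E$ are nonzero. The Hermitian matrices commuting with $E$
then form the space $\cD$ of real diagonal matrices in this basis, and
\begin{equation}
X\in\cD\ \text{ is determined by }\ X\ket\gamma.
\label{det}
\end{equation}
A Hermitian $\Omega$ that commutes with $\proj\gamma$ satisfies
$\Omega\ket\gamma=c\ket\gamma$ with real $c$. Hence, for cyclic
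$\ket\gamma$,
\begin{equation}
[\Omega,E]=[\Omega,\proj\gamma]=0\quad\Longrightarrow\quad\Omega=c\id.
\label{schur}
\end{equation}

\medskip\noindent\textbf{Theorem 1.}
\textit{Every type-1 family contains a pencil (\ref{reduced}) with
$\ket\gamma$ a unit vector cyclic for $E$. Conversely, if $\ket\gamma$ is
cyclic for $E$, the pencils commuting with $\Lambda(u)$ form a type-1
family, the only one containing $\Lambda(u)$. For each Hermitian $V$ with
$[V,E]=0$, it has exactly one member $T+uV$ with $T\ket\gamma=0$. This
member is given by \eref{type1}, and up to adding $c\id$ there are no
others.}
\medskip

Take a type-1 family; its dimension is $N+1$. If a member has $T=0$, its
$V$ commutes with the whole family and must be a multiple of $\id$. The
$T$-parts therefore form an $N$-dimensional space of commuting Hermitian
matrices. In a common eigenbasis this is the space of all real diagonal
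matrices, so it contains a rank-one projector $\proj\gamma$. The
corresponding member is $\Lambda(u)$. If $\ket\gamma$ were not cyclic for
$E$, the family would have a $u$-independent symmetry, as we show in a few
lines in Appendix~\ref{appA}.

For the converse, let $\cC$ be the space of pencils commuting with
$\Lambda(u)$. For real $z$ outside the spectrum of $E$, put
$R_z=(z-E)^{-1}$, $m_z=\bra\gamma R_z\ket\gamma$ and
\begin{equation}
H_z(u)=(u-m_z)R_z+R_z\proj\gamma R_z.
\label{Hz}
\end{equation}
This pencil satisfies
\begin{equation}
\begin{split}
\bra\gamma H_z(u)&=u\bra\gamma R_z,\\
(z-E)H_z(u)&=(u-m_z)\id+\proj\gamma R_z.
\end{split}
\label{rows1}
\end{equation}
Multiply the first line by $\ket\gamma/u$ and subtract it from the second.
For $u\ne0,m_z$ the result is
\begin{equation}
H_z(u)=(u-m_z)\,\bigl[z-\Lambda(u)/u\bigr]^{-1}.
\label{res1}
\end{equation}
Thus all $H_z(u)$ commute with $\Lambda(u)$ and with one another. By
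continuity this holds for every $u$.

The $V$-part of any member of $\cC$ commutes with $E$, so it lies in $\cD$.
The $V$-parts $R_z$ of the $H_z$ already span $\cD$, because
$(z-\eps_k)R_z$ tends to the $k$th eigenprojector of $E$ as $z\to\eps_k$.
A member of $\cC$ with $V=0$ equals $c\id$ by \eref{schur}. It follows that
$\cC$ has dimension $N+1$ and is spanned by $\id$ and the $H_z$, so it is
commutative. Since it contains $\Lambda(u)$, it is maximal and, by
\eref{schur}, has no $u$-independent symmetry. Any type-1 family containing
$\Lambda(u)$ lies in $\cC$ and therefore equals $\cC$.

By \eref{rows1} at $u=0$, the members with $T\ket\gamma=0$ are exactly the
linear combinations of the $H_z$, one for each $V\in\cD$. For $V=R_z$ we
have $d_id_k=(d_i-d_k)/(\eps_i-\eps_k)$, so \eref{Hz} gives the first line
of \eref{type1}. Linearity extends it to all $V\in\cD$, and the second line
is the condition $T\ket\gamma=0$. This proves Theorem~1.

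We will also need the eigenvectors. Let $u\ne0$ and let $\ket\varphi$ be an
eigenvector of $\Lambda(u)/u$ with eigenvalue $\lambda$. Then
$\braket{\gamma|\varphi}\ne0$, since otherwise $\ket\varphi$ would be an
eigenvector of $E$ orthogonal to $\ket\gamma$. Normalizing this overlap to
$u$ gives $(\lambda-E)\ket\varphi=\ket\gamma$. No $\gamma_k$ vanishes, so
$\lambda\ne\eps_k$ and
\begin{equation}
\ket\varphi=R_\lambda\ket\gamma,\qquad
\braket{\gamma|\varphi}=m_\lambda=u.
\label{eig}
\end{equation}
In particular $\lambda$ is simple, and $\ket\varphi$ is an eigenvector of
every member of the family. When $T\ket\gamma=0$, applying $\bra\gamma$ to
the eigenvalue equation shows that the eigenvalue is
$\bra\gamma V\ket\varphi$, in agreement with Ref.~\onlinecite{OWY}.

The whole argument stays within the chosen number system. A type-1 family
is therefore real, complex or quaternion exactly when $E$, $V$ and
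$\ket\gamma$ can be chosen so.

\section{Probability density of type-1 ensembles}
\label{pdf}

We use one standard fact~\cite{mehta}. A Gaussian matrix, with density
proportional to $e^{-\mathrm{Tr}E^2}$, is distributed as
$U\,\mathrm{diag}(\eps)\,U^\dagger$. Here $U$ is Haar distributed on the
orthogonal, unitary or symplectic group, and $\eps$ is independent of $U$
with density
\begin{equation}
w_\beta(\eps)\propto\prod_{i<k}|\eps_i-\eps_k|^\beta\,
e^{-\sum_k\eps_k^2},
\end{equation}
where $\beta=1,2,4$, respectively.

The ensemble of Ref.~\onlinecite{YSS} starts from a uniform unit vector
$\ket\gamma$ and two Gaussian matrices, all independent. It imposes
$[E,V]=0$ by identifying their eigenvector frames. Commutation has
probability zero, so this prescription is part of the definition, and we
adopt it. It involves only the frames, which leaves
\begin{equation}
E=U\,\mathrm{diag}(\eps)\,U^\dagger,\qquad
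V=U\,\mathrm{diag}(d)\,U^\dagger
\label{frames}
\end{equation}
with $U$, $\eps$, $d$ and $\ket\gamma$ independent. The $\gamma_k$ are the
components of $U^\dagger\ket\gamma$, which is uniform on the sphere for
every $U$. The parameters of \eref{type1} thus have the joint density
\begin{equation}
P(\gamma,\eps,d)\propto\delta(1-|\gamma|^2)\,w_\beta(\eps)\,w_\beta(d).
\label{P1}
\end{equation}
Almost surely $\ket\gamma$ is cyclic for $E$, so Theorem~1 applies. The law
of $(\ket\gamma,E,V)$ is rotationally invariant, and the conditions that
determine $T$ refer to no basis. Hence the law of $H(u)$ is invariant too.

\section{Higher types}
\label{higher}

Fix $1\le M\le N-1$ and a real $x_0\ne0$, and write $n=N-M$ and
$u_0=1/x_0$. Let $\ket\gamma$ be cyclic for $E$. Denote by $\lambda_j$ and
$\ket{\varphi_j}$, in any order, the eigenvalues and eigenvectors
(\ref{eig}) of the constant matrix
\begin{equation}
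\Lambda_0=E+x_0\proj\gamma.
\label{L0}
\end{equation}
In the eigenbasis of $E$, the ansatz~\cite{OY,YSS} is
$V=\mathrm{diag}(d)$ and
\begin{equation}
\begin{split}
T_{ik}&=\gamma_i\gamma_k^*\,\frac{d_i-d_k}{\eps_i-\eps_k}\,
\frac{\Gamma_i+\Gamma_k}{2},\qquad i\ne k,\\
T_{ii}&=-\sum_{k\ne i}|\gamma_k|^2\,\frac{d_i-d_k}{\eps_i-\eps_k}\,
\frac{\Gamma_i+\Gamma_k}{2}\,\frac{\Gamma_k+1}{\Gamma_i+1}.
\end{split}
\label{ansatz}
\end{equation}
With $R_j=(\lambda_j-E)^{-1}$, the matrices $V$ and
$\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_N)$ are expressed through real
numbers $g_j$ and $P_j$ as
\begin{equation}
V=\sum_{j\le n}\frac{u_0g_jR_j}{\braket{\varphi_j|\varphi_j}},\qquad
\Gamma^2-\id=\sum_{j>n}\frac{u_0P_jR_j}{\braket{\varphi_j|\varphi_j}}.
\label{constraints}
\end{equation}
As in Ref.~\onlinecite{YSS}, we assume that
\begin{equation}
\text{all }P_j\ne0,\qquad\text{all }\Gamma_k\text{ are real and}\ne-1.
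\label{cond}
\end{equation}
The signs of the $\Gamma_k$ are otherwise free. The cited papers take real
entries, but the proof below covers all three number systems.

\subsection{Basis-independent construction}

The invariant data are a Hermitian matrix $\Lambda_0$, a vector
$\ket\gamma$ cyclic for it, and a Hermitian $G$ with $[G,\Lambda_0]=0$.
Define $E$ by \eref{L0}. Then $\ket\gamma$ is cyclic for $E$ too, since $E$
and $\Lambda_0$ agree on vectors orthogonal to $\ket\gamma$. Call the
eigenvalues of $G$ on the $\ket{\varphi_j}$
$(g_1,\dots,g_n,P_{n+1},\dots,P_N)$. Split $G=G_1+G_2$, where $G_1$ keeps
the first $n$ eigenvalues and $G_2$ the last $M$. By \eref{eig},
\[
\ket\gamma=\sum_j\frac{u_0\ket{\varphi_j}}{\braket{\varphi_j|\varphi_j}},
\qquad \ket{\varphi_j}=R_j\ket\gamma.
\]
In view of \eref{det}, the constraints (\ref{constraints}) therefore say
precisely that $V,\Gamma\in\cD$ and
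\begin{equation}
V\ket\gamma=G_1\ket\gamma,\qquad
(\Gamma^2-\id)\ket\gamma=G_2\ket\gamma.
\label{inv}
\end{equation}
Equivalently, $G_1$ and $G_2$ are $x_0$ times the values at $u_0$ of the
type-1 pencils (\ref{type1}) with $V$-parts $V$ and $\Gamma^2-\id$, which
is the form used in Ref.~\onlinecite{YSS}. Indeed, the matrices being
compared commute with $\Lambda_0$, so they are equal if and only if they
agree on $\ket\gamma$.

Now introduce the vectors
\begin{equation}
\ket a=\tfrac12(\Gamma+\id)\ket\gamma,\qquad
\ket b=\tfrac12(\Gamma-\id)\ket\gamma,
\end{equation}
whose components also occur in Appendix~B of Ref.~\onlinecite{YSS}. The
role of $\Lambda(u)/u$ is played by
\begin{equation}
L(u)=E+\frac{\proj a}{u}-\frac{\proj b}{u-u_0}.
\label{lax}
\end{equation}

\medskip\noindent\textbf{Theorem 2.}
\textit{Let $x_0\ne0$ and $1\le M\le N-1$, let $\ket\gamma$ be cyclic for
$\Lambda_0$, and assume (\ref{cond}). The pencils commuting with $L(u)$ for
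all $u\ne0,u_0$ form a type-$M$ family. For each $G_1$, it has exactly one
member $T+uV$ with $V$ given by \eref{inv} and $T\ket a=0$. This member is
given by \eref{ansatz}, and up to adding trivial pencils there are no
others.}
\medskip

Write $\av Xab=\bra aX\ket b$, and similarly for other pairs of vectors.
For $X\in\cD$, the number
$\av X{ab}=\frac14\bra\gamma X(\Gamma^2-\id)\ket\gamma$ is real. Since
$\ket\gamma=\ket a-\ket b$,
\begin{equation}
\av X{aa}+\av X{bb}=\av X{\gamma\gamma}+2\av X{ab}.
\label{polar}
\end{equation}
Equations (\ref{eig}) and (\ref{inv}) give
\begin{equation}
\av{R_j}{\gamma\gamma}=u_0,\qquad
\av{R_j}{ab}=\begin{cases}0,&j\le n,\\ u_0P_j/4,&j>n.\end{cases}
\label{key}
\end{equation}

Put $Q=\proj a-\proj b$ and $\mu_j=\av{R_j}{aa}$. For $j\le n$, imitate
\eref{Hz} by setting
\begin{equation}
H^j(u)=(u-\mu_j)R_j+R_jQR_j.
\label{Hj}
\end{equation}
For these $j$ we have $\av{R_j}{ab}=0$ and $\mu_j+\av{R_j}{bb}=u_0$, so
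\begin{equation}
\begin{split}
\bra aH^j(u)&=u\bra aR_j,\\
\bra bH^j(u)&=(u-u_0)\bra bR_j.
\end{split}
\label{rows2}
\end{equation}
Hence $[L(u)-E]H^j(u)=QR_j$. Subtracting this from
$(\lambda_j-E)H^j(u)=(u-\mu_j)\id+QR_j$ gives, for $u\ne0,u_0,\mu_j$,
\begin{equation}
H^j(u)=(u-\mu_j)\,\bigl[\lambda_j-L(u)\bigr]^{-1}.
\label{res2}
\end{equation}
The $H^j(u)$ therefore commute with $L(u)$ and with one another.

These pencils are the ansatz matrices with $V=R_j$, the basis chosen in
Ref.~\onlinecite{OY}. To see this, note that
$Q_{ik}=\gamma_i\gamma_k^*(\Gamma_i+\Gamma_k)/2$ and again
$d_id_k=(d_i-d_k)/(\eps_i-\eps_k)$. This gives the first line of
\eref{ansatz}. The second line is the condition $T\ket a=0$, which holds by
\eref{rows2}. By linearity, the general ansatz matrix is
\begin{equation}
H(u)=\sum_{j\le n}\frac{u_0g_j}{\braket{\varphi_j|\varphi_j}}\,H^j(u).
\label{general}
\end{equation}

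If $E$ and $\ket\gamma$ are real but some $\Gamma_k^2<0$, the same
computation holds with bras read as transposes. The resulting complex
symmetric matrices thus still commute.

\subsection{Number of integrals}

It remains to show that there are no further partners. Let $\cC$ be the
space of pencils commuting with $L(u)$. For any pencil $H(u)=T+uV$,
\[
\begin{split}
[H(u),L(u)]={}&u[V,E]+\bigl([T,E]-[Q,V]\bigr)\\
&+\frac{[H(0),\proj a]}{u}-\frac{[H(u_0),\proj b]}{u-u_0},
\end{split}
\]
and for $H\in\cC$ all four terms vanish. Since $\Gamma_k\ne-1$, the vector
$\ket a$ is cyclic for $E$. By \eref{schur}, a member of $\cC$ is then
determined by its $V$-part up to $c\id$.

The vanishing of the two residues means that $H(0)\ket a$ and
$H(u_0)\ket b$ are real multiples of $\ket a$ and $\ket b$. After
subtracting a trivial pencil, we have $V\in\cD$ and
\[
[T,E]=[Q,V],\quad T\ket a=0,\quad T\ket b=-u_0V\ket b.
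\]
Take $R=R_j$ with $j>n$ and put $X=RV$. Multiplying the first relation by
$R$ on both sides gives $TR-RT=RQX-XQR$. Its matrix element between
$\bra a$ and $\ket b$ is
\[
\begin{split}
u_0\av X{ab}={}&\bigl(\av R{aa}+\av R{bb}\bigr)\av X{ab}\\
&-\bigl(\av X{aa}+\av X{bb}\bigr)\av R{ab}\\
={}&u_0\av X{ab}-\av X{\gamma\gamma}\av R{ab},
\end{split}
\]
where the last step uses Eqs.~(\ref{polar}) and (\ref{key}). As
$\av R{ab}=u_0P_j/4\ne0$, we conclude that
\begin{equation}
\bra{\varphi_j}V\ket\gamma=\av X{\gamma\gamma}=0,\qquad j>n.
\end{equation}
So $V\ket\gamma$ is a combination of the $\ket{\varphi_j}=R_j\ket\gamma$
with $j\le n$. Its coefficients
$\av{R_jV}{\gamma\gamma}/\braket{\varphi_j|\varphi_j}$ are real, and by
\eref{det}, $V$ is the same combination of the $R_j$.

It follows that $H^1,\dots,H^n$ and the trivial pencils span $\cC$. The
$H^j$ are independent because the $R_j\ket\gamma$ are orthogonal. A
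combination of them annihilates $\ket a$ at $u=0$ and $\ket b$ at $u=u_0$.
Both vectors are nonzero by \eref{key}, so such a combination is trivial
only if it vanishes. Hence $\cC$ is commutative of dimension $n+2$.

Finally, by \eref{res2}, any pencil commuting with $H^1(u)$ lies in $\cC$.
So $\cC$ is maximal, and a $u$-independent symmetry would be a member with
$V=0$, hence equal to $c\id$. This proves Theorem~2.

\subsection{Probability density of type-$M$ ensembles}

Following Ref.~\onlinecite{YSS}, draw $(\ket\gamma,\Lambda_0,G)$ in the
same way as $(\ket\gamma,E,V)$ in Sect.~\ref{pdf}, with the eigenvalues
labeled by the columns of $U$ in \eref{frames}. Condition on the invariant
event $\Gamma^2\ge0$. It has positive probability, because for given
$\Lambda_0$ and $\ket\gamma$ it holds whenever the $P_j$ are small enough.
If $\chi$ is its indicator and $c=(g_1,\dots,g_n,P_{n+1},\dots,P_N)$, then
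\eref{P1} becomes
\begin{equation}
P(\gamma,\lambda,c)\propto
\delta(1-|\gamma|^2)\,w_\beta(\lambda)\,w_\beta(c)\,\chi.
\end{equation}
For $\beta=1$ this is the density that Ref.~\onlinecite{YSS} gives for real
symmetric ansatz matrices. Taking $E$ rather than $\Lambda_0$ to be
Gaussian, the other option considered there, replaces $w_\beta(\lambda)$ by
$w_\beta(\eps)$.

Each $\Gamma_k^2-1$ is a nonzero linear form in the $P_j$, so conditions
(\ref{cond}) hold almost surely. Fix the signs of the $\Gamma_k$, listed in
order of increasing $\eps_k$. Theorem~2 then yields a rotationally
invariant ensemble whose members are almost surely of type $M$.

\section{Discussion}

Both constructions of Ref.~\onlinecite{YSS} come from the resolvent
identities (\ref{res1}) and (\ref{res2}). When $E$ is perturbed by a single
pole with a rank-one residue, the rescaled resolvent is linear in $u$ at
every $z$, and one obtains type-1. With two poles, the computation leading
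to \eref{res2} requires
\[
\av{R_z}{ab}=0,\qquad \av{R_z}{aa}+\av{R_z}{bb}=u_0.
\]
The constraint on $\Gamma^2$ makes these two equations share $N-M$ roots,
and each root supplies one integral. This offers an answer to the question
about the origin of the ansatz raised in Ref.~\onlinecite{YSS}.

Theorem~1 classifies all type-1 families, whereas Theorem~2 concerns only
the ansatz families. We have not addressed the other problem posed in
Ref.~\onlinecite{YSS}, the construction of all families with $M>3$.

\appendix

\section{A noncyclic vector forces a $u$-independent symmetry}
\label{appA}

Suppose $\ket\gamma\ne0$ is not cyclic for $E$. For some real $\eps$, the
vectors with $(E-\eps)\ket\psi=0$ and $\braket{\gamma|\psi}=0$ then form a
nonzero proper subspace $K$. The pencil $\Lambda(u)-u\eps$ annihilates $K$.
If $T+uV$ commutes with $\Lambda(u)$, it therefore also annihilates
$(T+uV)\ket\psi$ for $\ket\psi\in K$. Order by order in $u$,
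\[
\begin{gathered}
\bra\gamma T\ket\psi=0,\qquad (E-\eps)V\ket\psi=0,\\
\proj\gamma V\ket\psi+(E-\eps)T\ket\psi=0.
\end{gathered}
\]
Multiply the third equation by $\bra\psi V$ and use the second. This gives
$|\bra\gamma V\ket\psi|^2=0$, and then $(E-\eps)T\ket\psi=0$. Thus $T$ and
$V$ preserve $K$. Being Hermitian, they commute with the orthogonal
projector onto $K$, which is the required symmetry.

In particular, cyclicity cannot be dropped from the converse in Theorem~1.
The requirement $\gamma_k\ne0$ is tacit in Ref.~\onlinecite{YSS} and
explicit in Ref.~\onlinecite{OWY}.

\section{The ansatz reduces to type-1 when $x_0=0$}
\label{appB}

Equations (\ref{inv}) and (\ref{ansatz}) still define a pencil at $x_0=0$,
provided $\ket\gamma$ is cyclic and (\ref{cond}) holds. Now $E=\Lambda_0$,
so $V=G_1$ and $\Gamma^2-\id=G_2$. Since $G_1G_2=0$ and $\Gamma+\id$ is
invertible, $V\ket b=0$. Hence
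$(d_i-d_k)Q_{ik}=(d_i-d_k)a_ia_k^*$. Together with $T\ket a=0$, this turns
\eref{ansatz} into \eref{type1} with the cyclic vector $\ket a$ in place of
$\ket\gamma$. By Theorem~1 the pencil belongs to a type-1 family, as found
in Appendix~B of Ref.~\onlinecite{YSS}.

\end{document}
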